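# Ascending anisotropic trajectories and the existence of stable Pareto minimal points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Tikhonov trajectory of a box variational inequality with a continuous $\mathbf P_0$-function $f$ may oscillate forever, even if the solution set is bounded. We study what is gained by giving each coordinate its own regularization weight. For a box in $R^n_+$, we prove that every solution is joined to the lower corner by a continuous path of regularized solutions along which all coordinates increase and all weights decrease. The weights range over $[0,\infty]$. Required for all reflections and translations of $f$, this property characterizes $\mathbf P_0$-functions. We then show that a solvable problem on any box has a stable Pareto minimal solution in three cases: $f$ is diagonally dominant; $f$ is column sufficient; or the solution set is bounded and the $\mathbf P_0$-inequality holds uniformly near it. Such a solution is the limit of a continuous trajectory with strictly positive weights. For a general $\mathbf P_0$-matrix, no stable solution need exist.

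*Keywords:* Box variational inequality problem; Anisotropic regularization; $\mathbf P_0$-function; Pareto minimal element; Stability

## 1. Introduction

Let $f:R^n\to R^n$ be continuous and let $K$ be a box, that is, a product of nonempty closed intervals. The box variational inequality $\mathrm{BVI}(f,K)$ asks for a point $x\in K$ with

$$\langle f(x),y-x\rangle\ge 0\quad\text{for all } y\in K. \tag{1.1}$$

We write $\mathrm{SOL}(f,K)$ for its solution set. The choice $K=R^n_+$ gives the nonlinear complementarity problem. We call $f$ a $\mathbf P_0$-function if any two distinct points $x,y$ have an index $i$ with

$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)[f_i(x)-f_i(y)]\ge 0. \tag{1.2}$$

It is a $\mathbf P$-function if the inequality can be taken strict.

For a $\mathbf P_0$-function and $t>0$, the problem for $f(x)+tx$ has a unique solution. These solutions form the Tikhonov trajectory. If $\mathrm{SOL}(f,K)$ is nonempty and bounded, their distance to it tends to zero with $t$ [6,12]. The trajectory itself then converges when $f$ is monotone [13], affine [15], or subanalytic [7]. For other $\mathbf P_0$-functions it can diverge (Example 3.5), and the available results concern its accumulation points. Sznajder and Gowda [15] proved that, for complementarity problems, these are weak Pareto minimal solutions; see also [17]. Sznajder [14] introduced anisotropic regularization, with one parameter for each coordinate, and obtained weak Pareto minimality for limits of regularized solutions interior to $K$. He closed by asking about the nature and the stability of these points.

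In this paper we use the extra parameters to steer the trajectory. There are two main results.

Theorem 3.1 applies to every continuous $\mathbf P_0$-function on a box in $R^n_+$. Every solution, and every regularized solution, is reached from the lower corner by a continuous path along which the solution increases and the weights decrease. Neither smoothness nor boundedness of the solution set is needed, but weights may start at $\infty$ and may reach $0$ at different times. The path has the least possible $\ell_1$-length. By contrast, for a $\mathbf P$-matrix, monotone dependence along all straight parameter rays from the zero solution forces the Minkowski property [3].

Theorem 4.2 concerns strictly positive weights and stability. We call a solution stable if it becomes the only solution after adding a diagonal term that pushes toward the origin and vanishes at that solution. A stable solution is Pareto minimal, survives errors in the data, and is the limit of a continuous trajectory with positive weights. We prove that one exists under each of the three hypotheses listed in the abstract. The uniform $\mathbf P_0$ hypothesis covers all row sufficient matrices. As a consequence, coordinatewise discounting restores the convergence of Browder's approximants [1] for max-norm nonexpansive maps with a fixed point. With a common discount factor they can diverge [16].

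These are existence theorems, and the weights depend on $f$. We do not settle whether positive weights can produce a convergent continuous trajectory for *every* continuous $\mathbf P_0$-function with a nonempty bounded solution set.

## 2. Preliminaries

We use the max norm $\|\cdot\|$ and write $K=\prod_i K_i$ with $K_i=[a_i,b_i]$, where infinite endpoints are allowed. Products and inequalities of vectors are componentwise, and $\mathbf e$ is the vector of ones.

Problem (1.1) splits into the scalar conditions $f_i(x)(s-x_i)\ge0$ for $s\in K_i$. Hence $x\in \mathrm{SOL}(F,K)$ and $y\in\mathrm{SOL}(G,K)$ imply

$$(x_i-y_i)[F_i(x)-G_i(y)]\le 0\quad\text{for every } i. \tag{2.1}$$

In particular, a problem with a $\mathbf P$-function has at most one solution. On a compact box, every continuous function has a solution [7].

A map is *diagonal* if its $i$th component depends only on the $i$th coordinate. Adding a diagonal map with nondecreasing components preserves the $\mathbf P_0$-property.

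Following [14], a continuous map $g(x,\varepsilon)=(g_i(x_i,\varepsilon_i))_i$, defined for $\varepsilon>0$, satisfies *condition* $(\kappa)$ if each $g_i(\cdot,\varepsilon_i)$ is a strictly increasing bijection of $R$ that fixes $0$ and tends to $0$ locally uniformly as $\varepsilon_i\to0$. The basic example is $g(x,\varepsilon)=\varepsilon x$. In this case we call the $\varepsilon_i$ *weights*.

We need two known facts; see [14, Corollary 3.4] for the first, and [12] or [7, Section 3.6] for the second.

**Theorem 2.1.** *Let $F$ be a continuous $\mathbf P_0$-function and $K$ a box.*

(a) *If $g$ satisfies $(\kappa)$ and $\varepsilon>0$, then $\mathrm{BVI}(F+g(\cdot,\varepsilon),K)$ has exactly one solution.*

(b) *Suppose $\mathrm{SOL}(F,K)$ is nonempty and bounded, and let $N$ be its closed $\eta$-neighborhood, $\eta>0$. There is $\delta>0$ such that $\emptyset\ne\mathrm{SOL}(G,K)\subseteq N$ for every continuous $\mathbf P_0$-function $G$ with $\|G-F\|\le\delta$ on $N$.*

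For $F=f$ we denote the solution in (a) by $x(\varepsilon,g)$, and by $x(\varepsilon)$ when $g(x,\varepsilon)=\varepsilon x$.

For $c\in R^n$, let $B(c)$ be the box whose $i$th side is the closed interval between $0$ and $c_i$.

**Definition 2.2.** A solution $x^*$ is *Pareto minimal* if $B(x^*)$ contains no other solution.

When $K\subseteq R^n_+$, this says that there is no other solution $y\le x^*$.

**Definition 2.3.** A function $f$ is

(a) *uniformly $\mathbf P_0$* on a set $V$ if, for each $\eta>0$, there is $\sigma>0$ such that all $x,y\in V$ with $\|x-y\|\ge\eta$ have an index $i$ satisfying (1.2) and
$$|x_i-y_i|+|f_i(x)-f_i(y)|\ge\sigma;$$

(b) *diagonally dominant* if, for all $x\ne y$, the index in (1.2) can be chosen with $|x_i-y_i|=\|x-y\|$;

(c) *column sufficient* if $(x-y)[f(x)-f(y)]\le0$ implies $(x-y)[f(x)-f(y)]=0$.

Class (b) contains $x-T(x)$ for every max-norm nonexpansive $T$, and all $C^1$-functions with $\partial_if_i\ge\sum_{j\ne i}|\partial_jf_i|$. Class (c) contains the monotone functions. A matrix $M$ is *row sufficient* if $x\mapsto M^Tx$ is column sufficient [4].

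**Proposition 2.4.** *The following functions are uniformly $\mathbf P_0$ on every bounded set: continuous $\mathbf P$-functions, diagonally dominant functions, and functions $Mx+h(x)$ with $M$ row sufficient and $h$ diagonal and nondecreasing.*

**Proof.** The first case follows by compactness, and in the second we take $\sigma=\eta$. In the third, an index that works for $Mx$ also works for $Mx+h(x)$, so let $h=0$.

If the claim fails, there are vectors $u^k\to u\ne0$ such that, for each $i$, one of the following holds:
$$u^k_i=0,\qquad u^k_i(Mu^k)_i<0,\qquad |u_i^k|+|(Mu^k)_i|<1/k.$$
Row sufficiency passes to principal submatrices and is preserved by sign changes of the coordinates. After taking a subsequence, we may therefore assume $u^k>0$.

Let $I=\{i:(u_i,(Mu)_i)\ne(0,0)\}$ and let $J$ be its complement. Then $I\neq\emptyset$, $u_I\ge0$, $(Mu)_I\le0$, and $(Mu^k)_I<0$ for large $k$.

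Add $1$ to the diagonal entries of $M^T$ indexed by $J$. The result is a $\mathbf P_0$-matrix with a nonsingular $J$-block, and the Schur complement of this block is again $\mathbf P_0$. Every $\mathbf P_0$-matrix maps some nonzero nonnegative vector to a nonnegative vector [8]. We thus obtain $v$ with
$$0\ne v_I\ge0,\qquad (M^Tv)_I\ge0,\qquad (M^Tv)_J=-v_J.$$
In the identity $\sum_I v_i(Mu)_i=\sum_I u_i(M^Tv)_i$, the terms on the left are nonpositive and those on the right are nonnegative. So all of them vanish, and $v_i(M^Tv)_i=0$ for $i\in I$. Row sufficiency now gives $v_J=(M^Tv)_J=0$. For large $k$ this yields the contradiction
$$0>\sum_I v_i(Mu^k)_i=\sum_I u^k_i(M^Tv)_i\ge0. \qquad\square$$

## 3. Ascending trajectories of the anisotropic regularization

In this section $K\subseteq R^n_+$, and $a=(a_1,\dots,a_n)$ is its lower corner. An infinite weight will hold its coordinate at the lower bound. Precisely, $(x,\varepsilon)\in K\times[0,\infty]^n$ is a *regularized pair* for $f$ if, for each $i$, either $\varepsilon_i=\infty$ and $x_i=a_i$, or $\varepsilon_i<\infty$ and

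$$[f_i(x)+\varepsilon_ix_i](s-x_i)\ge0\quad\text{for all } s\in K_i. \tag{3.1}$$

An *ascending trajectory* is a continuous path of regularized pairs $(x(t),\varepsilon(t))$, $0\le t\le1$, that starts at $(a,\infty\mathbf e)$ and has every $x_i(t)$ nondecreasing and every $\varepsilon_i(t)$ nonincreasing.

**Theorem 3.1.** *Let $f$ be a continuous $\mathbf P_0$-function and let $K\subseteq R^n_+$ be a box. Then every regularized pair is the end point of an ascending trajectory.*

We construct the trajectory backward. Write $(x',\varepsilon')\preceq(x,\varepsilon)$ if $x'\le x$ and $\varepsilon'\ge\varepsilon$. The least pair is $w_{\min}=(a,\infty\mathbf e)$.

**Lemma 3.2.** *If $f$ is a continuous $\mathbf P$-function, then every regularized pair other than $w_{\min}$ is a limit of strictly smaller regularized pairs.*

**Proof.** Let $(x,\varepsilon)$ be the pair and put $I=\{i:x_i>a_i\}$. If $\varepsilon_i<\infty$ for some $i\notin I$, we can increase $\varepsilon_i$ and keep (3.1), because $a_i\ge0$. If $f_i(x)+\varepsilon_ix_i<0$ for some $i\in I$, a small increase of $\varepsilon_i$ again preserves (3.1).

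In the remaining case, $I\ne\emptyset$, the weights outside $I$ are infinite, and $f_i(x)+\varepsilon_ix_i=0$ on $I$. Define a $\mathbf P$-function $F$ by $F_i(y)=f_i(y)+\varepsilon_iy_i$ on $I$ and $F_i=f_i$ elsewhere. For small $\tau\ge0$, put
$$K^\tau=\prod_{i\in I}[a_i,x_i-\tau]\times\prod_{i\notin I}\{a_i\},$$
and let $y^\tau$ solve $\mathrm{BVI}(F,K^\tau)$. Every accumulation point of $y^\tau$ as $\tau\to0$ solves $\mathrm{BVI}(F,K^0)$, whose only solution is $x$. Thus $y^\tau\to x$.

For small $\tau>0$ and $i\in I$ we have $y_i^\tau>a_i$, so $F_i(y^\tau)\le0$. Set $\varepsilon_i^\tau=-f_i(y^\tau)/y_i^\tau\ge\varepsilon_i$ on $I$ and $\varepsilon_i^\tau=\infty$ elsewhere. The pairs $(y^\tau,\varepsilon^\tau)$ are regularized, are strictly smaller than $(x,\varepsilon)$, and converge to it. $\square$

The passage from this local statement to an arc follows the idea of Koch's theorem on ordered spaces [10].

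**Proof of Theorem 3.1.** First note that regularized pairs pass to the limit. Suppose $(x^k,\varepsilon^k)\to(x,\varepsilon)$ are regularized for continuous functions $f^k$ that converge locally uniformly to $f$. If $\varepsilon_i<\infty$, then (3.1) follows by continuity. If $\varepsilon_i=\infty$ and $x_i>a_i$, then $\varepsilon_i^kx_i^k\le-f_i^k(x^k)$ for large $k$, which is impossible.

Give the pairs the $\ell_1$-metric $d$ in the coordinates $x_i$ and $1/(1+\varepsilon_i)$, and define the height
$$\ell(x,\varepsilon)=\sum_i(x_i-a_i)+\sum_i\frac1{1+\varepsilon_i}.$$
The distance between two comparable pairs is the difference of their heights.

Let $\bar w=(\bar x,\bar\varepsilon)$ be the given pair. The pairs below $\bar w$ form a compact set. For $k\ge1$, the function $f^k(x)=f(x)+(x-\bar x)/k$ is a $\mathbf P$-function, and $\bar w$ is regularized for it.

Fix $k$ and put $w^0=\bar w$. Given $w^j$, choose $w^{j+1}$ of least height among the regularized pairs $w$ for $f^k$ with $w\preceq w^j$ and $d(w,w^j)\le1/k$. This sequence decreases to a regularized pair $w^\infty$.

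If $w^\infty\ne w_{\min}$, Lemma 3.2 supplies a strictly smaller regularized pair within distance $1/(2k)$ of $w^\infty$. For large $j$, that pair is a candidate for $w^{j+1}$, although its height is below $\ell(w^\infty)$. This is a contradiction. Hence $w^\infty=w_{\min}$. Since $w_{\min}$ is eventually a candidate itself, it is reached in finitely many steps.

For $0\le s\le\ell(\bar w)$, let $\gamma^k(s)$ be the highest member of this finite chain with height at most $s$. Then $\gamma^k$ is order preserving, runs from $w_{\min}$ to $\bar w$, and satisfies
$$d(\gamma^k(s),\gamma^k(s'))\le|s-s'|+1/k.$$
By a diagonal argument, a subsequence converges pointwise to an order preserving $1$-Lipschitz path from $w_{\min}$ to $\bar w$. Its points are regularized pairs for $f$. Rescaling the parameter completes the proof. $\square$

**Corollary 3.3.** *Let $f$ and $K$ be as in Theorem 3.1.*

(a) *For every finite $\bar\varepsilon>0$, the point $x(\bar\varepsilon)$ is reached by an ascending trajectory with all weights positive.*

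(b) *Every $\bar x\in\mathrm{SOL}(f,K)$ is reached by an ascending trajectory with final weight vector $0$. If $\bar x$ is Pareto minimal, then $\varepsilon(t)\ne0$ as long as $x(t)\ne\bar x$.*

(c) *Along an ascending trajectory ending at $\bar x$, the curve $x(t)$ has $\ell_1$-length $\|\bar x-a\|_1$, and its set of active bounds changes at most $2n$ times.*

**Proof.** Apply Theorem 3.1 to $(x(\bar\varepsilon),\bar\varepsilon)$ and to $(\bar x,0)$. In (b), $\varepsilon(t)=0$ makes $x(t)\le\bar x$ a solution. Part (c) follows from the monotonicity of each coordinate. $\square$

If $a>0$, infinite weights can be avoided: replace $\varepsilon_i(t)$ by $\min\{\varepsilon_i(t),L\}$ for a large constant $L$.

Theorem 3.1 can be viewed as a nonlinear path version of the fact from [8] used in Proposition 2.4. Related monotone paths for order preserving maps occur in small gain theory [5]. The $\mathbf P_0$-property is invariant under the substitutions in the next statement, so we obtain a characterization.

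**Proposition 3.4.** *Let $f$ be continuous. Suppose the conclusion of Theorem 3.1 holds on $R^n_+$ for every function $z\mapsto Df(Dz+u)+v$, where $u,v\in R^n$ and $D$ is diagonal with entries $\pm1$. Then $f$ is a $\mathbf P_0$-function.*

**Proof.** Suppose $x\ne y$ violate (1.2) for every $i$. Choose $D$ with $\bar z=D(x-y)\ge0$, and put $F(z)=D[f(Dz+y)-f(x)]$. Then $F(\bar z)=0$, and $F_i(0)>0$ whenever $\bar z_i>0$.

An ascending trajectory to $(\bar z,0)$ contains points $z$ with $0\le z\le\bar z$ and $z\ne0$ arbitrarily near $0$. For such a point and an index with $z_i>0$, we have $F_i(z)>0$. This contradicts (3.1). $\square$

The following example, of the same type as the one in [16], shows how differently equal weights can behave.

**Example 3.5.** Let $K=R^2_+$, $u=x_1+x_2-2$, and
$$f(x)=(\psi(u),u),\qquad \psi(u)=u(2+\sin\ln|u|),\quad \psi(0)=0.$$
Since $\psi$ is strictly increasing, $f$ is both diagonally dominant and column sufficient. The solution set is the segment $\{x\ge0:u=0\}$. At $x(t\mathbf e)$ we have $u<0$, $tx_1=-\psi(u)$ and $tx_2=-u$. As $t\to0$, the number $u$ tends continuously to $0$, while $x_1/x_2=2+\sin\ln|u|$ keeps sweeping $[1,3]$. The Tikhonov trajectory therefore diverges and has infinite length.

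## 4. Stable Pareto minimal property

From now on $K$ is an arbitrary box. By a *damping* we mean a continuous diagonal map $h$ with nondecreasing components and $h(0)=0$.

**Definition 4.1.** A solution $x^*$ of $\mathrm{BVI}(f,K)$ is *stable* if there is a damping $h$ with $h(x^*)=0$ and $\mathrm{SOL}(f+h,K)=\{x^*\}$.

Thus $h$ removes all other solutions without moving $x^*$, in the spirit of exact regularization [9]. The requirement $h(0)=0$, taken from $(\kappa)$, is what gives the definition content. Without it, $h(x)=x-x^*$ would work for every solution.

**Theorem 4.2.** *Let $f$ be a continuous $\mathbf P_0$-function, $K$ a box, and $S=\mathrm{SOL}(f,K)\ne\emptyset$. Then $S$ contains a stable point under each of the following hypotheses:*

(a) *$S$ is bounded and $f$ is uniformly $\mathbf P_0$ on a neighborhood of $S$;*

(b) *$f$ is diagonally dominant;*

(c) *$f$ is column sufficient.*

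*Under* (b), *the stable points form a compact contractible set. Under* (c), *they are exactly the Pareto minimal solutions.*

Before the proof, we record what stability implies. For $c\in R^n$, define the damping
$$p(x,c)=x-\Pi_{B(c)}(x),$$
where $\Pi$ is the Euclidean projection. We use the same letter for its scalar components.

**Proposition 4.3.** *Let $f$ be a continuous $\mathbf P_0$-function and $x^*$ a stable solution. Then:*

(a) *$x^*$ is Pareto minimal.*

(b) *For every $\lambda>0$, $x^*$ is the only solution of $\mathrm{BVI}(f+\lambda p(\cdot,x^*),K)$. If continuous $\mathbf P_0$-functions $f^k$ converge locally uniformly to $f$, then the sets $\mathrm{SOL}(f^k+\lambda p(\cdot,x^*),K)$ are eventually nonempty and shrink to $x^*$.*

(c) *There is a $g$ satisfying $(\kappa)$ with $x(t\mathbf e,g)\to x^*$ as $t\to0$. There is also a continuous path of strictly positive weights $\varepsilon(t)\to0$ with $x(\varepsilon(t))\to x^*$.*

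**Proof.** Let $h$ be as in Definition 4.1, and abbreviate $p(\cdot,x^*)$ to $p$.

Part (a). The map $h$ vanishes on $B(x^*)$. So any solution in $B(x^*)$ belongs to $\mathrm{SOL}(f+h,K)$ and equals $x^*$.

Part (b). Clearly $x^*$ solves the problem. Suppose $y\ne x^*$ also does. For $\delta>0$, let $z$ solve $\mathrm{BVI}(f+h+\delta(\cdot-y),K)$. By Theorem 2.1, $z\to x^*$ as $\delta\to0$, so $z\ne y$ for small $\delta$. For an index given by (1.2), inequality (2.1) yields
$$(z_i-y_i)[h_i(z_i)-\lambda p_i(y_i)]<0. \tag{4.1}$$
If $p_i(y_i)=0$, then $h_i(y_i)=0$, and (4.1) contradicts the monotonicity of $h_i$. If $p_i(y_i)\ne0$, the left side of (4.1) tends to $\lambda(y_i-x_i^*)p_i(y_i)>0$. Thus (4.1) fails for every index when $\delta$ is small. This proves uniqueness, and the second assertion follows from Theorem 2.1(b).

Part (c). For $\lambda,\mu>0$, let $z(\lambda,\mu)$ solve the problem for $f(x)+\lambda p(x)+\mu x$. By Theorem 2.1 and part (b), it depends continuously on $(\lambda,\mu)$. It also tends to $x^*$ as $\mu\to0$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Hence there is a continuous function $m$ with $0<m(t)\le t$ such that $z(t):=z(t,m(t))\to x^*$ as $t\to0$. The first assertion holds with
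$$g_i(s,\varepsilon_i)=\varepsilon_ip_i(s)+m(\varepsilon_i)s.$$

For the second, put $\varepsilon_i(t)=m(t)+t$ if $x_i^*=0$, and otherwise
$$\varepsilon_i(t)=m(t)+t\,\frac{p_i(z_i(t))}{z_i(t)}.$$
For small $t$ these weights are well defined, continuous, and lie in $(0,2t]$. Moreover, $\varepsilon(t)z(t)=tp(z(t))+m(t)z(t)$, so $x(\varepsilon(t))=z(t)$. $\square$

We also need an elementary estimate.

**Lemma 4.4.** *Let $s<t$ and $c,c'$ be real numbers with $p(s,c)>p(t,c')$. Then both $t-s$ and $p(s,c)-p(t,c')$ are at most $|c-c'|$.*

**Proof.** The second bound holds because $p$ is nondecreasing in its first argument and $1$-Lipschitz in its second. For the first, note that $p(s,c)>0$ or $p(t,c')<0$. In the former case,
$$s-\max\{c,0\}=p(s,c)>p(t,c')\ge t-\max\{c',0\}.$$
In the latter,
$$s-\min\{c,0\}\ge p(s,c)>p(t,c')=t-\min\{c',0\}.$$
Either inequality gives $t-s\le|c-c'|$. $\square$

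**Proof of Theorem 4.2.** Part (a). Choose a compact neighborhood $V$ of $S$ on which $f$ is uniformly $\mathbf P_0$, and a compact box $Q\supseteq V$. We have $\|p(x,c)\|\le\|x\|$. By Theorem 2.1(b), we can therefore fix $\lambda>0$ such that
$$\emptyset\ne\mathrm{SOL}\bigl(f+\lambda p(\cdot,c)+\delta(\cdot-y),K\bigr)\subseteq V \tag{4.2}$$
for all $c\in Q$, $y\in V$ and $0\le\delta\le\lambda$. Let $Y(c)$ be the compact set obtained for $\delta=0$.

We claim that $Y$ is continuous in the Hausdorff metric. Let $c,c'\in Q$ and $y\in Y(c)$. For $0<\delta\le\lambda$, let $z$ be the solution in (4.2) with $c'$ in place of $c$. Consider any index satisfying (1.2) for $z$ and $y$. If $z_i>y_i$, then (2.1) gives
$$0\le f_i(z)-f_i(y)<\lambda[p(y_i,c_i)-p(z_i,c_i')].$$
If $z_i<y_i$, the same holds with $(y,c)$ and $(z,c')$ interchanged. In both cases Lemma 4.4 yields
$$|z_i-y_i|\le\|c-c'\|,\qquad |f_i(z)-f_i(y)|\le\lambda\|c-c'\|. \tag{4.3}$$

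Given $\eta>0$, take $\sigma$ from Definition 2.3(a). If $(1+\lambda)\|c-c'\|<\sigma$, then (4.3) forces $\|z-y\|<\eta$. Letting $\delta\to0$ along a subsequence produces a point of $Y(c')$ within $\eta$ of $y$. The argument is symmetric in $c$ and $c'$, so the claim follows.

Now let $[l_i(c),u_i(c)]$ be the smallest interval containing $\{y_i:y\in Y(c)\}$, and let $\Phi_i(c)$ be its point nearest to zero:
$$\Phi_i(c)=\max\{l_i(c),\min\{0,u_i(c)\}\}.$$
The map $\Phi:Q\to Q$ is continuous. By Brouwer's theorem, it has a fixed point $c$.

For every $y\in Y(c)$ and every $i$, the number $c_i=\Phi_i(c)$ lies between $0$ and $y_i$. Consequently $p(y,c)=y-c$. Every point of $Y(c)$ therefore solves the problem for the $\mathbf P$-function $f+\lambda(\cdot-c)$, so $Y(c)$ is a single point $y$. But then $c=\Phi(c)=y$. Since $p(c,c)=0$, the point $c$ lies in $S$ and is stable, with $h=\lambda p(\cdot,c)$.

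Conversely, every stable point is fixed by $\Phi$, by Proposition 4.3(b).

Part (b). Fix $\bar z\in S$, put $r=\|\bar z\|$, and let
$$K'=K\cap\{x:\|x-\bar z\|\le r+1\}.$$
Part (a) applies on $K'$. Taking the dominant index in (4.3) gives $\|z-y\|\le\|c-c'\|$, so $\Phi$ is nonexpansive in the max norm. The fixed point set of a nonexpansive self-map of a compact convex set is a retract of that set [2]. Hence the stable points for $K'$ form a nonempty compact contractible set.

It remains to show that $K$ and $K'$ have the same stable points. Let $h$ be a damping whose $i$th component vanishes only within $[\bar z_i-r,\bar z_i+r]$, for each $i$. We claim that every solution $y$ for $f+h$, on either box, satisfies
$$\|y-\bar z\|\le r. \tag{4.4}$$
If $y\ne\bar z$, apply (2.1) at a dominant index to get $(y_i-\bar z_i)h_i(y_i)\le0$. Either $h_i(y_i)=0$, or $y_i$ lies between $0$ and $\bar z_i$. Both give (4.4). The added bounds of $K'$ are thus inactive at $y$, and so $\mathrm{SOL}(f+h,K)=\mathrm{SOL}(f+h,K')$.

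Take first $h(x)=\varepsilon x$. By Proposition 4.3(c), any stable point $x^*$ for either box satisfies $\|x^*-\bar z\|\le r$. We may then take $h=p(\cdot,x^*)$. Proposition 4.3(b) shows that $x^*$ is stable for the other box as well.

Part (c). A solution of least Euclidean norm is Pareto minimal. So it suffices to show that each Pareto minimal $x^*$ is stable. If $y\in\mathrm{SOL}(f+p(\cdot,x^*),K)$, then by (2.1),
$$(y-x^*)[f(y)-f(x^*)]\le-(y-x^*)\,p(y,x^*)\le0.$$
Column sufficiency makes all these products zero, whence $p(y,x^*)=0$. Thus $y\in S\cap B(x^*)$, and $y=x^*$. The converse is Proposition 4.3(a). $\square$

**Corollary 4.5.** *Let $T:R^n\to R^n$ be nonexpansive in the max norm and have a fixed point. There is a continuous path of discount vectors $\theta(t)\in(0,1)^n$, with $\theta(t)\to\mathbf e$, along which the unique solution of*
$$x_i=\theta_i(t)\,T_i(x),\qquad i=1,\dots,n,$$
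*converges to a Pareto minimal fixed point of $T$.*

**Proof.** Apply Theorem 4.2(b) and Proposition 4.3 to $f(x)=x-T(x)$ and $K=R^n$, and put $\theta_i=1/(1+\varepsilon_i)$. $\square$

Nonuniform discounts have been studied for the operators of weak KAM theory [11]. Corollary 4.5 is finite dimensional, but it requires no order preservation or convexity of $T$.

The last example shows that Theorem 4.2 does not extend to all $\mathbf P_0$-functions, even affine ones.

**Example 4.6.** Let $K=[0,1]^3$ and
$$f(x)=(x_2-1,\;-x_3,\;x_3+x_2-x_1).$$
Every principal minor of the Jacobian is $0$ or $1$, so $f$ is a $\mathbf P_0$-function.

At a solution, $x_2<1$ would force successively $x_1=1$, $x_3>0$ and $x_2=1$. Hence $x_2=1$, and it follows that
$$\mathrm{SOL}(f,K)=[0,1]\times\{1\}\times\{0\}.$$
Let $g$ be any function satisfying $(\kappa)$, and let $x=x(\varepsilon,g)$ with $\varepsilon\to0$. Then $x_2\to1$ and $x_3\to0$. Once $x_2>0$, the second coordinate condition gives $x_3\ge g_2(x_2,\varepsilon_2)>0$. The third then gives $x_1>x_2$. Therefore $x(\varepsilon,g)\to(1,1,0)$, which is the *greatest* solution.

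Thus no anisotropic regularization with positive parameters converges to a Pareto minimal solution here, and by Proposition 4.3 no solution is stable. The example also shows that vanishing weights cannot be dispensed with in Corollary 3.3(b): along an ascending trajectory to $(0,1,0)$, some weight must vanish before that point is reached.

In Example 4.6 the regularized solutions still converge. It remains open whether some continuous path of positive weights tending to zero gives convergence for every continuous $\mathbf P_0$-function with a nonempty bounded solution set. Theorem 3.1 gives such a path on boxes in $R^n_+$ if weights may vanish separately. Theorem 4.2 gives one with positive weights under any of its three hypotheses.
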